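\documentclass[a4paper,12pt]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The spectral condition for polyconvex multiple well functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Henrion and Kru\v{z}\'ik proved that $|X-X_1|^2|X-X_2|^2$ is polyconvex exactly when $X_1-X_2$ has stable rank at least $2$. We ask how large the stable ranks of the pairwise differences must be when there are $k$ wells. The product of the $k$ squared distances is polyconvex if they are at least $k$. There is a non-negative polyconvex function vanishing exactly at the wells as soon as they are at least $60\lceil\log_2k\rceil$. Both conditions are independent of the dimension, and both are optimal up to a constant factor. No condition independent of $k$ is enough, even for rank-one convexity: we construct finite sets with arbitrarily large pairwise stable ranks and a nontrivial rank-one convex hull. As an application, the logarithmic condition gives rigidity for the $k$-gradient problem.
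\end{abstract}

\section{Introduction}

Materials with several stress-free states are modeled by functionals
\[
I(y):=\int_\Omega f(\nabla y(x))\,dx,
\]
where $y:\Omega\subset\R^n\to\R^n$ and the density $f\geq0$ vanishes exactly on a set of wells $K=\{X_1,\dots,X_k\}\subset\R^{n\times n}$. The position of the wells decides whether $f$ can have the convexity properties needed in the direct method. Let $T(X)$ be the vector of all minors of $X$ of orders $1,\dots,n$. Following Ball \cite{ball}, $f$ is polyconvex if it is a convex function of $T(X)$, and it is a null Lagrangian if it is an affine function of $T(X)$. Polyconvex functions are quasiconvex, and quasiconvex functions are rank-one convex \cite{dacorogna}.

Henrion and Kru\v{z}\'ik \cite{hk} showed that $|X-X_1|^2|X-X_2|^2$ is polyconvex if and only if the singular values $\sigma_1\geq\dots\geq\sigma_n$ of $X_1-X_2$ satisfy $\sigma_1^2+\dots+\sigma_n^2\geq2\sigma_1^2$. The quotient $(\sigma_1^2+\dots+\sigma_n^2)/\sigma_1^2$ is known as the stable rank. Writing $|\cdot|$ for the Frobenius norm and $\|\cdot\|$ for the operator norm, we put
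\[
\sr(K):=\min_{i\neq j}\frac{|X_i-X_j|^2}{\|X_i-X_j\|^2},
\]
so that their spectral condition reads $\sr(K)\geq2$. Our question is what replaces the number $2$ when there are $k$ wells.

Two or three matrices without rank-one connections support no microstructure, by results of Ball and James and of \v{S}ver\'ak, whereas Tartar's four matrices do; see \cite{muller}. Kirchheim \cite{kirchheim} constructed non-rigid finite sets in which all differences have full rank, so the ordinary rank gives no criterion. In the positive direction, \v{S}ver\'ak \cite{sverak} excluded microstructure in $\R^{2\times2}$ when the determinant is positive on all differences. Quadratic null Lagrangians are used in higher dimensions in \cite{bfjk,lp}. Borken \cite{borken} recently reduced quantitative rigidity estimates to the absence of oscillations, and pointed out that the latter is hard to check even for finite sets. A product with four wells is studied numerically in \cite{sos}. We know of no earlier result relating the number of wells to the stable ranks of their differences.

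In Section \ref{sec:product} we treat the product
\begin{equation}\label{product}
f(X):=|X-X_1|^2\cdots|X-X_k|^2.
\end{equation}
It is polyconvex if $\sr(K)\geq k$, and it need not be rank-one convex if $\sr(K)=\lfloor k/2\rfloor$.

In Section \ref{sec:poly} we allow any function with the given wells, and the threshold drops from order $k$ to order $\log k$. If $\sr(K)\geq60\lceil\log_2k\rceil$, an explicit combination of minors of order $2\lceil\log_2k\rceil$ is positive on all differences, and $K$ is the zero set of a non-negative polyconvex function. The order $\log k$ is sharp.

In Section \ref{sec:rankone} we show that the threshold tends to infinity even if only rank-one convexity is required. For rank-one convex and for quasiconvex functions it lies between constant multiples of $(\log k)^{1/16}$ and $\log k$. We do not determine its exact order in these two cases. Section \ref{sec:rigid} applies the logarithmic condition to the inclusion $\nabla y\in K$.

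Throughout, $k\geq2$ and the wells are distinct. We write $\langle A,B\rangle=\tr A^TB$, and we define $e_j(M)$ by $\det(I_n+tM)=\sum_jt^je_j(M)$. By the Cauchy--Binet formula, $Z\mapsto e_j(A^TZ)$ is a linear combination of the $j\times j$ minors of $Z$. If $N$ is a null Lagrangian, so are $X\mapsto N(\pm X+B)$. Given vectors $z_1,\dots,z_l\in\R^m$, the \emph{matrix with blocks} $z_1,\dots,z_l$ is the block diagonal matrix with these $1\times m$ blocks, made square by adding zero rows. Its singular values are $|z_1|,\dots,|z_l|$ and zeros. A change of one block has rank at most one.

\section{The product case}\label{sec:product}

\begin{theorem}\label{thm:product}
If $\sr(K)\geq k$, then the function \eqref{product} is polyconvex.
\end{theorem}

\begin{proof}
By \cite[Thm.~5.6]{dacorogna} it is enough to find, for each matrix $Y$, a null Lagrangian that lies below $f$ and equals $f$ at $Y$. If $Y\in K$, take zero. Otherwise let $w_i:=|Y-X_i|^{-2}$ and $W:=\sum_iw_i$. Then
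\[
f(Y+H)=f(Y)\prod_i(1+u_i),\qquad u_i:=w_i\big(2\langle Y-X_i,H\rangle+|H|^2\big)\geq-1.
\]
Let $U_+$ and $U_-$ be the sums of the positive and of the negative parts of the $u_i$. The factors with $u_i>0$ have product at least $1+U_+$, and the others have product at least $\max(0,1-U_-)$. Hence
\begin{equation}\label{weierstrass}
\prod_i(1+u_i)\geq(1+U_+)(1-U_-)=1+\sum_iu_i-U_+U_-.
\end{equation}
If $u_i>0>u_j$, the inequality of arithmetic and geometric means gives
\[
|u_i||u_j|\leq\frac{w_iw_j}{4}\Big(\frac{u_i}{w_i}-\frac{u_j}{w_j}\Big)^2=w_iw_j\langle X_i-X_j,H\rangle^2.
\]
We now use the quadratic null Lagrangian of \cite{hk}, in the form
\[
\langle A,H\rangle^2=\tr\big((A^TH)^2\big)+2e_2(A^TH)\leq\|A\|^2|H|^2+2e_2(A^TH).
\]
With $N(H):=2\sum_{i<j}w_iw_je_2((X_i-X_j)^TH)$, the hypothesis yields
\[
U_+U_-\leq\frac{|H|^2}{k}\sum_{i<j}w_iw_j|X_i-X_j|^2+N(H).
\]
Moreover,
\[
\sum_{i<j}w_iw_j|X_i-X_j|^2=W\sum_iw_i|X_i-Y|^2-\Big|\sum_iw_i(X_i-Y)\Big|^2\leq kW.
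\]
Thus $U_+U_-\leq W|H|^2+N(H)$. The terms $W|H|^2$ cancel in \eqref{weierstrass}, and we obtain
\[
f(Y+H)\geq f(Y)\Big(1+2\sum_iw_i\langle Y-X_i,H\rangle-N(H)\Big).\qedhere
\]
\end{proof}

For $k=2$ this is the sufficiency part of \cite[Thm.~1]{hk}.

\subsection{Linear growth is necessary}

\begin{proposition}
For each $k\geq4$ there is a set $K$ of $k$ matrices with $\sr(K)=\lfloor k/2\rfloor$ for which \eqref{product} is not rank-one convex.
\end{proposition}

\begin{proof}
Let $n=\lfloor k/2\rfloor$. On the rank-one line $X=\mathrm{diag}(t,0,\dots,0)$, the function $|X|^2|X-I_n|^{2(k-1)}$ equals $\varphi(t)=t^2((t-1)^2+n-1)^{k-1}$. The number $\kappa:=(k-1)/(n-\frac59)$ lies in $[2,3]$, and therefore
\[
\frac{\varphi''(1/3)}{\varphi(1/3)}\leq18-14\kappa+\frac{16}{9}\kappa^2<0.
\]
The second derivative stays negative if $X_1=0$ and $X_2,\dots,X_k$ are distinct multiples of $I_n$ close enough to $I_n$. All differences of these wells have stable rank $n$.
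\end{proof}

\section{Multiple well polyconvexity}\label{sec:poly}

The proof of Theorem \ref{thm:product} uses only minors of orders one and two. Minors of high order distinguish between exponentially many directions, as the next lemma shows. Its proof is related to the bounds on elementary symmetric polynomials in \cite{gy}.

\begin{lemma}\label{lem:minors}
Let $q\geq2$ be even, $|A|=|Z|=1$, and $\|A\|^2,\|Z\|^2\leq1/(30q)$. Then
\[
q!\,e_q(A^TZ)\geq-(12/25)^q,\qquad q!\,e_q(Z^TZ)\geq(24/25)^q.
\]
\end{lemma}

\begin{proof}
Let $\theta:=1/30$, $M:=A^TZ$, $t:=\tr M$ and $E_j:=j!\,e_j(M)$. Since $q$ is even, we may change the sign of $A$ and assume $t\geq0$. We have $|\tr M^i|=|\langle A,ZM^{i-1}\rangle|\leq(\theta/q)^{i-1}$. Newton's identities
\[
E_j=\sum_{i=1}^j(-1)^{i-1}\frac{(j-1)!}{(j-i)!}\,(\tr M^i)\,E_{j-i},\qquad E_0=1,
\]
therefore give
\begin{equation}\label{newton}
|E_j-tE_{j-1}|\leq\sum_{i=2}^j\theta^{i-1}|E_{j-i}|,\qquad1\leq j\leq q.
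\end{equation}

Suppose first that $t\geq\theta+2\sqrt\theta$, and let $\alpha:=\theta+\sqrt\theta$. We claim that $E_j\geq\alpha E_{j-1}>0$ for $1\leq j\leq q$. If this holds for smaller indices, then $0<E_{j-i}\leq\alpha^{1-i}E_{j-1}$, and \eqref{newton} gives
\[
E_j\geq\Big(t-\frac{\theta}{\alpha-\theta}\Big)E_{j-1}\geq\alpha E_{j-1}.
\]
In particular $E_q>0$.

Suppose next that $t<\theta+2\sqrt\theta$, and let $\beta:=\theta+(1+\sqrt2)\sqrt\theta<12/25$. Then $|E_j|\leq\beta^j$ by induction, because \eqref{newton} gives
\[
|E_j|\leq\beta^{j-1}\Big(t+\frac{\theta}{\beta-\theta}\Big)\leq\beta^j.
\]
This proves the first inequality.

The eigenvalues $x_l$ of $Z^TZ$ lie in $[0,\theta/q]$ and have sum $1$. For $0\le j<q$, summing over sets $S$ of $j$ indices,
\[
(j+1)e_{j+1}(Z^TZ)=\sum_S\Big(1-\sum_{l\in S}x_l\Big)\prod_{l\in S}x_l\geq(1-\theta)e_j(Z^TZ).
\]
The second inequality follows since $1-\theta>24/25$.
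\end{proof}

\begin{theorem}\label{thm:log}
Let $K=\{X_1,\dots,X_k\}$ satisfy the spectral condition
\begin{equation}\label{spectral}
\sr(K)\geq60\lceil\log_2k\rceil.
\end{equation}
\begin{enumerate}
\item[(i)] There is a null Lagrangian $N$, homogeneous of degree $q=2\lceil\log_2k\rceil$, with $N(X_i-X_j)>0$ for all $i\neq j$.
\item[(ii)] If a probability measure $\mu$ on $K$ satisfies $\int T\,d\mu=T(X)$ for some matrix $X$, then $\mu$ is a Dirac mass.
\item[(iii)] The polyconvex function $X\mapsto\dist^2(T(X),\conv T(K))$ vanishes exactly on $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $A_{ij}:=(X_i-X_j)/|X_i-X_j|$ and
\[
N(Z):=q!\sum_{i<j}e_q(A_{ij}^TZ).
\]
By \eqref{spectral}, $\|A_{ij}\|^2\leq1/(30q)$. The sum has fewer than $k^2\leq2^q$ terms and $N$ is even, so Lemma \ref{lem:minors} gives
\[
N(A_{ij})>(24/25)^q-2^q(12/25)^q=0.
\]
This proves (i).

For (ii) we argue as in \cite{sverak}. The function $N(Y-Y')$ is a null Lagrangian in each of its two variables, so
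\[
\iint N(Y-Y')\,d\mu(Y)\,d\mu(Y')=N(X-X)=0.
\]
By (i), $\mu$ cannot charge two wells. Finally, the function in (iii) vanishes at $X$ if and only if there is a measure as in (ii), and then $X\in K$.
\end{proof}

\subsection{Logarithmic growth is necessary}

\begin{proposition}\label{prop:log}
For each integer $d\geq5$ there is a set $K$ of at most $4^d$ matrices, with $\sr(K)\geq d/200$, which is not the zero set of any non-negative polyconvex function.
\end{proposition}

\begin{proof}
Choose a prime $k$ with $2\cdot3^d<k\leq4\cdot3^d\leq4^d$. We claim that there are $a_1,\dots,a_d\in\Z_k$ such that
\begin{align}
\textstyle\sum_b\epsilon_ba_b&\neq0&&\text{for all nonzero }\epsilon\in\{-1,0,1\}^d,\label{free}\\
\textstyle\sum_b\sin^2(\pi a_bt/k)&\geq d/200&&\text{for all nonzero }t\in\Z_k.\label{spread}
\end{align}
Draw the $a_b$ independently and uniformly. Then \eqref{free} fails with probability at most $3^d/k<1/2$. For $t\neq0$ the residue $a_bt$ is uniform, and $|\sin(\pi j/k)|\geq2|j|/k$ for $|j|\leq k/2$. Hence
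\[
\mathbb E\,e^{-100\sin^2(\pi a_bt/k)}\leq\frac1k\sum_{j\in\Z}e^{-400j^2/k^2}\leq\frac1k+\frac{\sqrt\pi}{20}<\frac1{10}.
\]
By Markov's inequality, \eqref{spread} fails with probability at most $k(e^{1/2}/10)^d<k6^{-d}\leq1/8$. The claim follows.

For $t\in\Z_k$ let $X_t$ be the matrix with the $d$ blocks $(\cos(2\pi a_bt/k),\sin(2\pi a_bt/k))$. The blocks of $X_t-X_{t'}$ have lengths $2|\sin(\pi a_b(t-t')/k)|\leq2$. By \eqref{spread} the $X_t$ are distinct and form a set $K$ with $\sr(K)\geq d/200$.

Each minor of $X_t$ is identically zero or, up to sign, a product of entries from different blocks. As a function of $t$, it is thus a combination of characters of $\Z_k$ with the frequencies in \eqref{free}. Consequently $\frac1k\sum_tT(X_t)=0=T(0)$. By Jensen's inequality, a non-negative polyconvex function vanishing on $K$ also vanishes at $0\notin K$.
\end{proof}

\section{The rank-one convex case}\label{sec:rankone}

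Proposition \ref{prop:log} leaves open the possibility that a fixed bound, such as $\sr(K)\geq2$, prevents microstructure for any number of wells. This is not so.

\begin{theorem}\label{thm:laminate}
There is $c>0$ with the following property. For every sufficiently large integer $s$ there are a set $K$ of at most $\exp(s^{16})$ matrices with $\sr(K)\geq cs$, and a nondegenerate segment, such that every rank-one convex function that is non-positive on $K$ is non-positive on the segment. In particular, $K$ is not the zero set of a non-negative rank-one convex function.
\end{theorem}

The proof describes a lamination with finitely many states. From each state, $s$ rank-one splittings lead to a well, and the mass split off on the way is laminated into other states. This recycling is the mechanism of Tartar's example and of Kirchheim's construction \cite{kirchheim}. The additional task is to make every difference of two wells spread over many blocks. For this, the outcome of each lamination selects the directions used next in many blocks at once, much as in Schulman's tree codes \cite{schulman}. Old outcomes are slowly damped and then erased, which keeps the number of states finite.

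\begin{proof}
Below, $c$ and $C$ are positive absolute constants and $s$ is large. Put
\[
d:=s^3,\qquad L:=s^{10},\qquad m:=s^{25},\qquad\lambda:=\exp(-s^{-9}).
\]
Our matrices have $sd$ blocks in $\R^m$. The blocks form $s$ \emph{groups}, and those of one group are indexed by $b\in\Z_d$.

\medskip\noindent\emph{Step 1: the directions.} We use the following finite sets of symbols.
\begin{itemize}
\item An \emph{outcome} is an element $i=(i_b)$ of $J:=\{0,\dots,m\}^{\Z_d}$.
\item A \emph{label} is a triple $\ell=(t,p,\iota)\in\Z_{2L}\times\Z_d\times J^s$, with \emph{time} $t$ and \emph{pointer} $p$.
\item A \emph{name} is a pair $\nu=(\ell,\tau)$ of a label and a \emph{type} $\tau\in\{0,1\}$.
\item A \emph{record} is a pair $\rho=(\nu,i)$ of a name and an outcome.
\end{itemize}
Let $E$ be a Euclidean space whose orthonormal basis consists of one vector $h(\ell)$ for each label and of vectors $v(\nu,0),\dots,v(\nu,m)$ for each name. Both $\dim E$ and the number of records are at most $\exp(Cs^4\log s)$.

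There is a linear map $\Phi:E\to\R^m$, taking basis vectors to unit vectors, such that
\begin{align}
&\conv\{\Phi v(\nu,0),\dots,\Phi v(\nu,m)\}\supset\{z:|z|\leq1/m\}\quad\text{for every }\nu,\label{simplex}\\
&\tfrac12|\xi|^2\leq|\Phi\xi|^2\leq\tfrac32|\xi|^2\quad\text{if $\xi$ has at most $4L+2$ nonzero coordinates.}\label{isometry}
\end{align}
Indeed, let each $\Phi h(\ell)$ be a uniformly random unit vector. For each $\nu$, let the $\Phi v(\nu,j)$ be the vertices of a uniformly rotated regular simplex inscribed in the unit sphere. Make all these choices independently. The simplex has inradius $1/m$, which gives \eqref{simplex}, and its distinct vertices have inner product $-1/m$. Any other two of the chosen vectors are independent. By the standard bound for spherical caps, their inner product exceeds $1/(10L)$ in modulus with probability at most $2\exp(-m/(200L^2))=2\exp(-s^5/200)$. With positive probability this happens for no pair, and then Gershgorin's theorem gives \eqref{isometry}.

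For a record $\rho=(\nu,i)$ with $\nu=(\ell,\tau)$ and pointer $p$, define
\[
u_b(\rho):=v(\nu,i_b)+\delta_{bp}\,\gamma_\tau h(\ell),\qquad\gamma_0:=-1,\quad\gamma_1:=s,
\]
where $\delta_{bp}$ is the Kronecker symbol.

\medskip\noindent\emph{Step 2: states and wells.} A \emph{state} consists of an ordering of the groups and, for each group, a list of records $\rho_0,\dots,\rho_{L-1}$ with real weights $w_{b,a}$, where $b\in\Z_d$ and $0\leq a<L$. We call $a$ the \emph{age} of $\rho_a$. Let $\iota\in J^s$ be the tuple whose $g$-th entry is the outcome of age $0$ in group number $g$. The \emph{current label} of a group is
\[
\ell=(t,p,\iota):=(t_0+1,\ p_0+\tau_0,\ \iota),
\]
where $t_0,p_0,\tau_0$ are the time, pointer and type of its record $\rho_0$. In each group put
\[
y_b:=\sum_aw_{b,a}u_b(\rho_a),\qquad\bar y_b:=\sum_a\lambda^au_b(\rho_a),
\]
and, with the current label $\ell$ and its pointer $p$,
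\begin{equation}\label{split}
o:=\bar y_p+s\,h(\ell),\qquad x:=y_p+\frac{y_p-o}{s},\qquad\text{so that}\quad y_p=\frac{s}{s+1}\,x+\frac1{s+1}\,o.
\end{equation}
The \emph{matrix} $Y$ of the state has the blocks $\Phi y_b$. The \emph{well} $X$ of the state is obtained from $Y$ by replacing $\Phi y_p$ with $\Phi x$ in every group.

A \emph{transition} is specified by a position $j\in\{1,\dots,s\}$ and by one outcome for each of the first $j$ groups in the ordering. The first $j-1$ groups receive an update of type $0$. The $j$-th group receives an update of type $1$ and moves to the front of the ordering. The remaining groups are unchanged. An update of type $\tau$ with outcome $i$ uses the current label $\ell=(t,p,\iota)$ from before the transition, and has two stages.
\begin{enumerate}
\item[(a)] Each $w_{p,a}$ is replaced by $w_{p,a}+(w_{p,a}-\lambda^a)/s$ if $\tau=0$, and by $\lambda^a$ if $\tau=1$.
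\item[(b)] The oldest record is deleted. The others age by one and keep their weights. The record $((\ell,\tau),i)$ is inserted with age $0$ and with weight $1$ in every block.
\end{enumerate}
Fix any initial state. Let $\mathcal S$ be the set of states reached from it by sequences of transitions that update every group at least $L$ times. This set is closed under transitions, and it is nonempty because $j=s$ updates all groups. Let $K$ be the set of wells of the states in $\mathcal S$.

\medskip\noindent\emph{Step 3: the number of wells.} Consider one group of a state in $\mathcal S$. Its records have the times $t_0,t_0-1,\dots,t_0-L+1$, and for $a\geq1$ the label of $\rho_{a-1}$ contains the outcome of $\rho_a$. By \eqref{split}, the blocks of the well in this group are the images under $\Phi$ of
\begin{equation}\label{well}
\bar y_b+\varepsilon_b-\delta_{bp}h(\ell),\qquad\varepsilon_b:=\sum_a(\tilde w_{b,a}-\lambda^a)u_b(\rho_a),
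\end{equation}
where $\tilde w$ results from $w$ by stage (a) with $\tau=0$.

An update of type $0$ moves the group one place back, and only an update of type $1$ moves it forward. So the group never has $s$ successive updates of type $0$. Its pointer advances exactly at updates of type $1$. Hence, for every $b$, the weights $w_{b,a}$ were reset to $\lambda^a$ during the last $sd$ updates of the group. It follows that
\begin{equation}\label{memory}
\text{$w$ and $\tilde w$ are determined by the names of $\rho_0,\dots,\rho_{sd-1}$.}
\end{equation}
Thus $\mathcal S$ is finite, and a well is determined by the $sL$ records of its state. This gives $\#K\leq\exp(Cs^{15}\log s)\leq\exp(s^{16})$.

After a reset, the ratios $w_{b,a}/\lambda^a$ remain at least $1$. Let $\Gamma$ be their maximum over $a$. Stage (b) multiplies $\Gamma$ by at most $1/\lambda$, and it has occurred at most $sd$ times since the last reset. Stage (a) with $\tau=0$ and $p=b$ replaces $\Gamma$ by $1+(1+\frac1s)(\Gamma-1)\leq\Gamma^{1+1/s}$. It has occurred at most $s$ times, counting the passage to $\tilde w$. Therefore $\log\Gamma\leq e\cdot sd\cdot s^{-9}$, and
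\begin{equation}\label{weights}
\lambda^a\leq w_{b,a}\leq\tilde w_{b,a}\leq(1+\eta)\lambda^a,\qquad\eta:=3s^{-5}.
\end{equation}

\medskip\noindent\emph{Step 4: the segment.} Let $\phi$ be rank-one convex with $\phi\leq0$ on $K$. Then $\phi$ is convex in each block. Let $M$ be the maximum of $\phi(Y)$ over the states in $\mathcal S$.

Fix a state in $\mathcal S$. Let $Y_j$ be obtained from $Y$ by replacing $\Phi y_p$ with $\Phi x$ in the first $j$ groups, so that $Y_0=Y$ and $Y_s=X$. Let $O_j$ be obtained from $Y_{j-1}$ by replacing $\Phi y_p$ with $\Phi o$ in the $j$-th group. By \eqref{split},
\begin{equation}\label{stair}
\phi(Y_{j-1})\leq\frac{s}{s+1}\phi(Y_j)+\frac1{s+1}\phi(O_j).
\end{equation}
Consider the transitions with position $j$. In each updated group, block $b$ of $O_j$ is
\[
\Phi\Big(\sum_a\hat w_{b,a}u_b(\rho_a)+\delta_{bp}\gamma_\tau h(\ell)\Big),
\]
where $\hat w$ denotes the weights after stage (a). The matrix of the next state arises from $O_j$ by replacing, in each of these blocks, the term with $a=L-1$ by $\Phi v((\ell,\tau),i_b)$. By \eqref{weights}, the replaced term has length at most
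\[
2(s+1)\lambda^{L-1}\leq Cse^{-s}\leq1/m.
\]
By \eqref{simplex}, it is a convex combination of its $m+1$ possible replacements. All combinations of replacements in the different blocks occur as transitions. Using convexity in one block after another, we get $\phi(O_j)\leq M$.

Now \eqref{stair} and $\phi(X)\leq0$ give $\phi(Y)\leq\big(1-(\frac{s}{s+1})^s\big)M$ for every state in $\mathcal S$, so $M\leq0$. Hence $\phi\leq0$ on the rank-one segment $[O_s,X]$ of any fixed state. The time of the current label does not occur in the list, so $x-o$ has the coordinate $-(s+1)$ along $h(\ell)$. By \eqref{isometry}, the segment is nondegenerate. Applying the result to $\phi=\dist(\cdot,\conv K)$ also shows that $\#K\geq2$.

\medskip\noindent\emph{Step 5: comparison of two lists.} Take two states in $\mathcal S$, and mark the data of the second by primes. Let $\chi:=1$ if $\iota\neq\iota'$, and $\chi:=0$ otherwise. Fix a group. Put $\pi(\nu):=\lambda^a$ if $\nu$ is the name of $\rho_a$, and $\pi(\nu):=0$ if $\nu$ is not in the list. Define
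\[
D^2:=\sum_\nu(\pi(\nu)-\pi'(\nu))^2,\qquad\bar\Delta_b:=\bar y_b-\bar y_b'.
\]
Let $P$ be the orthogonal projection of $E$ onto the span of the vectors $v(\nu,j)$. We claim that, for every $b$,
\begin{equation}\label{compare}
D\leq|P\bar\Delta_b|\leq|\bar\Delta_b|\leq C(sD+\chi).
\end{equation}
Call a name \emph{exceptional} if it occurs in both lists, with different values of $i_b$. An exceptional name contributes $\pi(\nu)^2+\pi'(\nu)^2$ to $|P\bar\Delta_b|^2$, and any other name contributes $(\pi(\nu)-\pi'(\nu))^2$. This proves the lower bound.

Let $\nu$ be exceptional, with ages $a$ and $a'$, say $a\leq a'$. If $a'=0$, its contribution is $2$, and $\chi=1$. Otherwise let $\nu^+$ be the name of $\rho'_{a'-1}$. This name is absent from the first list. Indeed, if $a=0$, its time does not occur there. If $a>0$, the only record there with that time is $\rho_{a-1}$, whose label contains a different outcome for this group. Hence $|\pi(\nu^+)-\pi'(\nu^+)|\geq\pi'(\nu)$, and
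\[
\pi(\nu)^2+\pi'(\nu)^2\leq2(\pi(\nu)-\pi'(\nu))^2+3(\pi(\nu^+)-\pi'(\nu^+))^2.
\]
Different exceptional names have different times, so their names $\nu^+$ are different. Summing, we get $|P\bar\Delta_b|^2\leq5D^2+2\chi$. The remaining part of $\bar\Delta_b$ is the sum of $(\pi(\nu)-\pi'(\nu))\gamma_\tau h(\ell)$ over the names $\nu=(\ell,\tau)$ with pointer $b$. Its squared norm is at most $(1+s^2)D^2$. This proves \eqref{compare}.

\medskip\noindent\emph{Step 6: the stable rank.} Let $\Delta_b$ be the difference of the vectors \eqref{well} for the two states. We show that, in every group,
\begin{equation}\label{final}
D/2\leq|\Delta_b|\leq C(sD+\chi)\quad\text{for all }b,\qquad\max_b|\Delta_b|\geq\chi/4.
\end{equation}

Suppose first that $\rho_a$ and $\rho'_a$ have the same name for all $a<sd$. Then records of equal age have equal times, and $\tilde w=\tilde w'$ by \eqref{memory}. The vectors $u_b(\rho_a)-u_b(\rho'_a)$ for different $a$ involve disjoint sets of basis vectors, so \eqref{weights} gives
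\[
|\varepsilon_b-\varepsilon_b'|\leq\eta|\bar\Delta_b|,\qquad|P(\varepsilon_b-\varepsilon_b')|\leq\eta|P\bar\Delta_b|.
\]
The current labels $\ell$ and $\ell'$ have the same time and the same pointer $p$. They coincide if $\chi=0$. If $\chi=1$ they differ, and $\Delta_p$ has the coordinate $-1$ along $h(\ell)$. Together with \eqref{compare}, this proves \eqref{final}.

Suppose next that the names differ at some age $a<sd$. We check that $D\geq1/2$. If the names of age $0$ agree, then records of equal age have equal times. The name of $\rho_a$ is then absent from the second list, and $D\geq\lambda^{sd}\geq1/2$. If the names of age $0$ differ, one of them is absent from the other list, and $D\geq1$. Indeed, if the name of $\rho_0$ has age $a'\geq1$ in the second list, then $\rho_0'$ has time $t_0+a'$, which modulo $2L$ does not occur in the first list. On the other hand, \eqref{weights} gives
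\[
|P\varepsilon_b|\leq\eta\Big(\sum_a\lambda^{2a}\Big)^{1/2}\leq3s^{-1/2}\leq\frac18,\qquad|\varepsilon_b|\leq\frac{s+1}{8},
\]
and the same holds for $\varepsilon_b'$. By \eqref{compare}, $|\Delta_b|\geq D-\frac14\geq\frac D2\geq\frac14$ and $|\Delta_b|\leq C(sD+\chi)$. This proves \eqref{final} in the second case.

Each $\Delta_b$ has at most $4L+2$ nonzero coordinates, so \eqref{isometry} applies to it. Let $D_*$ be the largest value of $D$ among the $s$ groups. Since $d=s^3$, \eqref{final} yields
\[
|X-X'|^2\geq\frac12\max\Big(\frac{dD_*^2}{4},\frac{s\chi}{16}\Big)\geq cs\,(s^2D_*^2+\chi),\qquad\|X-X'\|^2\leq C(s^2D_*^2+\chi).
\]
Hence $\sr(K)\geq cs$ for a suitable absolute constant $c>0$.
\end{proof}

\begin{remark}
We have not tried to optimize the exponent $16$. By Theorem \ref{thm:log}, it cannot be replaced by a number smaller than $1$.
\end{remark}

\section{Rigidity of the wells}\label{sec:rigid}

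\begin{theorem}\label{thm:rigid}
Let $\Omega\subset\R^n$ be a bounded, connected Lipschitz domain, and let $K=\{X_1,\dots,X_k\}$ satisfy the spectral condition \eqref{spectral}. If $y_j$ converges weakly$^*$ in $W^{1,\infty}(\Omega;\R^n)$ and $\dist(\nabla y_j,K)\to0$ in measure, then $\nabla y_j$ converges in measure to a single well. Moreover, for $1<p<\infty$ there is $C=C(K,p,\Omega)$ such that
\begin{equation}\label{estimate}
\min_i\|\nabla y-X_i\|_{L^p(\Omega)}\leq C\,\|\dist(\nabla y,K)\|_{L^p(\Omega)}\qquad\text{for all }y\in W^{1,p}(\Omega;\R^n).
\end{equation}
\end{theorem}

\begin{proof}
Let $y$ be the weak$^*$ limit, and let $(\mu_x)$ be the Young measure of any subsequence of $\nabla y_j$ that generates one. It is supported in $K$, and the weak continuity of minors gives $\int T\,d\mu_x=T(\nabla y(x))$ almost everywhere \cite{muller}. By Theorem \ref{thm:log}(ii), $\mu_x$ is a Dirac mass. So $\nabla y_j\to\nabla y$ in measure, and $\nabla y\in K$ almost everywhere.

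To see that $\nabla y$ is constant we use difference quotients, as in \cite{sverak}. Take $N$ and $q$ from Theorem \ref{thm:log}(i), a cutoff $0\leq\zeta\in C_c^\infty(\Omega)$, and $u:=y(\cdot+z)-y$ for small $z\in\R^n$. Since $\nabla u\in K-K$, we have $N(\nabla u)\geq c|\nabla u|^q$ with $c=c(K)>0$. Null Lagrangians are affine in rank-one directions, so
\[
0=\int_\Omega N(\nabla(\zeta u))\,dx=\int_\Omega\Big(\zeta^qN(\nabla u)+\zeta^{q-1}\langle\nabla N(\nabla u),u\otimes\nabla\zeta\rangle\Big)\,dx.
\]
H\"older's inequality gives $\|\zeta\nabla u\|_{L^q}\leq C\|u\otimes\nabla\zeta\|_{L^q}\leq C'|z|$. Thus $\nabla y\in W^{1,q}_{\rm loc}$. A Sobolev function with finitely many values on a connected open set is constant, which proves the first assertion.

For a finite set $K$, the first assertion is equivalent to \eqref{estimate} by \cite[Thm.~1.3 and Rem.~1.2]{borken}, applied to $K$ as a compact manifold of dimension zero.
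\end{proof}

\begin{thebibliography}{99}

\bibitem{ball} J.~M. Ball. Convexity conditions and existence theorems in nonlinear elasticity. Arch. Rational Mech. Anal. 63:337--403, 1977.

\bibitem{bfjk} K.~Bhattacharya, N.~B. Firoozye, R.~D. James, R.~V. Kohn. Restrictions on microstructure. Proc. Roy. Soc. Edinburgh Sect. A 124:843--878, 1994.

\bibitem{borken} M.~Borken. A characterization of submanifolds of $\R^{m\times n}$ satisfying optimal rigidity estimates. arXiv:2609.13218, 2026.

\bibitem{dacorogna} B.~Dacorogna. Direct Methods in the Calculus of Variations. 2nd edition, Springer, 2008.

\bibitem{sos} G.~Fantuzzi, D.~Henrion, M.~Kru\v{z}\'ik, A.~Murali, S.~Weis. Polyconvexity with moments and sums of squares. arXiv:2604.11124, 2026.

\bibitem{gy} P.~Gopalan, A.~Yehudayoff. Concentration for limited independence via inequalities for the elementary symmetric polynomials. Theory of Computing 16, 2020.

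\bibitem{hk} D.~Henrion, M.~Kru\v{z}\'ik. Polyconvex double well functions. arXiv:2508.14541, 2025.

\bibitem{kirchheim} B.~Kirchheim. Rigidity and Geometry of Microstructures. Lecture Notes 16, Max Planck Institute for Mathematics in the Sciences, Leipzig, 2003.

\bibitem{lp} A.~Lorent, G.~Peng. Null Lagrangian measures in subspaces, compensated compactness and conservation laws. Arch. Rational Mech. Anal. 234:857--910, 2019.

\bibitem{muller} S.~M\"uller. Variational models for microstructure and phase transitions. Lecture Notes in Mathematics 1713, pages 85--210, Springer, 1999.

\bibitem{schulman} L.~J. Schulman. Coding for interactive communication. IEEE Trans. Inform. Theory 42:1745--1756, 1996.

\bibitem{sverak} V.~\v{S}ver\'ak. On Tartar's conjecture. Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 10:405--412, 1993.

\end{thebibliography}

\end{document}
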